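# Exponential Blow-Up of Ensemble Kalman-Bucy Log-Normalization Constants for Stable Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the log-normalization constant estimated by the vanilla and deterministic ensemble Kalman-Bucy filters, without inflation or localization, for linear-Gaussian models with a stable drift matrix $A$. Crisan, Del Moral, Jasra and Ruzayqat bound its error by a multiple of $\sqrt{t/N}+t/N$ when $A$ is dissipative, the sensor matrix $S$ is a multiple of the identity and the ensemble size $N$ is large. We show that, without the condition on $S$, the error can grow exponentially in $t$, almost surely, already in dimension two. For each $N\geq2$, this happens for some signal noise covariance if and only if $SA+A'S$ has a positive eigenvalue, and we compute the worst-case rate. For a fixed partially observed signal and fixed $N$, it happens once the observation noise is small enough, provided that the zero dynamics have positive trace. For two-dimensional models with a scalar sensor, an unstable zero and noise level $\varepsilon\to0$, we locate the transition on the scale $N\asymp1/\varepsilon$ exactly. The critical size of the vanilla filter is twice that of the deterministic filter.

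## 1 Introduction

The normalization constant of a filtering model is the likelihood of the data, and it is the basis of parameter estimation and model comparison. In [6] it is estimated by inserting the mean of an ensemble Kalman-Bucy filter (EnKBF) into the Girsanov formula. For the vanilla and deterministic filters with $N$ large, the logarithm of this estimate has error $\mathcal O(\sqrt{t/N}+t/N)$ and conditional bias $\mathcal O((t+\sqrt t)/N)$ at every time $t$.

These results need two assumptions, inherited from [8]. The logarithmic norm $\mu(A)$ of the drift must be negative, and $S=C'R_2^{-1}C$ must be a multiple of the identity. The second assumption excludes every partially observed model. One might expect it to be an artefact of the proof, since for a stable signal the state, the exact filter and the sample covariance are all bounded in mean, whatever the sensor. We show that the sample mean can nevertheless explode.

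Let $A$ be stable and set
$$\mu_S(A):=\inf\{\alpha\in\mathbb R:\ SA+A'S\preceq2\alpha S\},\qquad\inf\emptyset=+\infty .$$
Our contributions, each valid for both filters, are the following.

1. For every $N\ge2$, the supremum over the signal noise covariance of the almost sure exponential growth rate of the error is exactly $2\mu_S(A)^+$.
2. If $S$ is not a multiple of the identity, there is an $A$ with $\mu(A)=-1$ for which any prescribed ensemble size blows up under a suitable signal noise.
3. For a fixed partially observed signal and fixed $N$, we compute the small observation noise limit of the sum of the leading $\dim\ker C$ Lyapunov exponents. When the limit is positive, sufficiently accurate observations cause blow-up.
4. In dimension two, with a scalar sensor and an unstable zero, we compute the limiting top exponent when $N\varepsilon\to\rho\in(0,\infty)$. It changes sign at an explicit value of $\rho$.

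Explosion of an ensemble filter while the signal stays bounded is called catastrophic filter divergence. It was observed numerically in [11] and linked to stiff numerical integration in [9]. The works closest to ours are [18] and [14], both in discrete time. The first proves that an *observable energy criterion* is sufficient for boundedness of the observed part of the ensemble; its analogue here is $\mu_S(A)<0$. The second constructs a specific nonlinear map that violates the criterion and for which the filter diverges with large probability. Item 1 shows that, for linear models, the criterion in non-strict form is also necessary for excluding blow-up at all noise covariances. The upper bound in item 1 is an energy estimate of the kind used in [13, 18]; the new part is the lower bound.

For linear models, [8, Section 4] shows that some perturbations of the covariance make the closed-loop matrix unstable. This does not decide the long-time behavior of the random filter. Positive results cover scalar models [4], the sample covariance [2, 7], square-root filters [5] and the mean-field filter [12]; see also the review [3]. We know of no earlier proof of catastrophic divergence of an unmodified ensemble filter for a stable linear-Gaussian model.

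Two familiar effects explain our examples. With an accurate sensor, the slow modes of a linear filter are governed by the zeros of the model [15], and an unstable zero must be corrected by a large enough gain. On the other hand, spurious sample correlations deplete the ensemble spread [10]. Here they do so at a rate of order $1/(N\varepsilon)$, which removes the gain that is needed.

Our results do not rule out the bounds of [6] for a fixed model and $N$ above a model-dependent threshold. They show that, when $\mu_S(A)>0$, no such threshold can be independent of the noise. We do not treat the transport-type filter.

Section 2 sets out the model and the algorithms. Section 3 relates the error to a Lyapunov exponent and states the main results. Sections 4 and 5 give the proofs for fixed and for growing $N$.

## 2 Description of the Model and Algorithms

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mu(A)$ for the largest eigenvalue of $(A+A')/2$. The positive constants $\mathsf C,\mathsf c$ may change from line to line.

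### 2.1 The Filters and the Estimator

Consider
$$dX_t=AX_t\,dt+R_1^{1/2}dW_t,\qquad dY_t=CX_t\,dt+R_2^{1/2}dV_t,$$
where $X_t\in\mathbb R^d$, and $X_0$ is Gaussian and independent of the Brownian motion $(W,V)$. **Throughout, $A$ is stable (its eigenvalues have negative real parts), $C\ne0$, and $R_1,R_2\succ0$.** Put $H=R_2^{-1/2}C$, $S=H'H$, $\mathcal F_t=\sigma(Y_s,s\le t)$ and $\widehat X_t=\mathbb E(X_t|\mathcal F_t)$.

Let $\nu=1$ for the vanilla filter, $\nu=0$ for the deterministic filter, and $h=(1+\nu)/2$. With independent copies $(\xi_0^i,W^i,V^i)_{i\le N}$ of $(X_0,W,V)$, the EnKBF is
$$d\xi^i_t=A\xi^i_tdt+R_1^{1/2}dW^i_t+p_tC'R_2^{-1}\Big[dY_t-C\big(h\xi^i_t+(1-h)m_t\big)dt-\nu R_2^{1/2}dV^i_t\Big].$$
Here $m_t$ is the sample mean and $p_t$ is the sample covariance, normalized by $n:=N-1\ge1$.

The log-normalization constant is
$$U_t=\int_0^t\langle C\widehat X_s,R_2^{-1}dY_s\rangle-\frac12\int_0^t\langle\widehat X_s,S\widehat X_s\rangle\,ds .$$
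The estimator $U^N_t$ of [6] replaces $\widehat X$ by $m$. As noted there, writing $dY$ in terms of the innovation gives
$$U^N_t-U_t=\mathcal M_t-\tfrac12\langle\mathcal M\rangle_t,\qquad\langle\mathcal M\rangle_t=\int_0^t|H(m_s-\widehat X_s)|^2ds,\tag{1}$$
for a continuous local martingale $\mathcal M$.

### 2.2 Anomalies and Lyapunov Exponents

Let $O$ be an $N\times n$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)'$. The anomaly matrix $Z=n^{-1/2}(\xi^1,\dots,\xi^N)O$ satisfies $p=ZZ'$ and
$$dZ=(A-h\,pS)Z\,dt+n^{-1/2}\big(R_1^{1/2}dB-\nu\,pH'dD\big),\tag{2}$$
with independent matrix Brownian motions $B,D$. Its generator $\mathcal L$ depends on the sensor only through $S$. By Itô's formula, for symmetric $Q$, the process $\operatorname{tr}(Qp)$ has drift and bracket rate
$$\operatorname{tr}\big(Q(Ap+pA'+R_1-pSp)\big)\quad\text{and}\quad\tfrac4n\operatorname{tr}\big(QpQ(R_1+\nu pSp)\big).\tag{3}$$

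The error $e=m-X$ solves
$$de=(A-pS)e\,dt+dM^e,\qquad R_1\preceq\partial_t\langle M^e\rangle\preceq2(R_1+pSp).\tag{4}$$
The martingale $M^e$ is driven by $W,V$ and the averages of the $W^i$ and $V^i$. These processes and $e_0$ are independent of $Z$. Hence, given $Z$, the process $e$ is centered Gaussian.

Take $Q\succ0$ with $QA+A'Q=-Id$ and let $\mathcal W=\operatorname{tr}(Qp)$. By (3),
$$\mathcal{LW}=\operatorname{tr}(QR_1)-\operatorname{tr}p-\operatorname{tr}(QpSp),\qquad\mathcal{LW}^j\le j\mathcal W^{j-1}\big(2\operatorname{tr}(QR_1)-\operatorname{tr}p\big),\tag{5}$$
for integers $j\ge1$ with $2(j-1)\le n$. In particular $Z$ does not explode, and
$$\mathbb E\int_0^t\operatorname{tr}(p_sSp_s)\,ds\le\mathsf C(1+t).\tag{6}$$

An elliptic diffusion with smooth coefficients and such a Lyapunov function converges in total variation, from every initial law, to a unique invariant law $\pi$ [16]. Shift-invariant events therefore have the same probability under all initial laws.

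Let $\Phi_{s,t}$ be the propagator of $\dot u=(A-p_tS)u$. Since $\pi(\operatorname{tr}p)<\infty$, the Furstenberg-Kesten and Oseledets theorems [1, Chapter 3] apply. The limits
$$\Lambda_l=\lim_{t\to\infty}t^{-1}\log\|\wedge^l\Phi_{0,t}\|,\qquad\chi:=\Lambda_1\ge\Lambda_l/l,$$
exist almost surely, and in mean under $\pi$. They are constants that do not depend on the initial law. Almost surely, every vector outside a proper random subspace of $\wedge^l\mathbb R^d$ grows at the rate $\Lambda_l$.

## 3 Growth of the Log-Normalization Error

### 3.1 Reduction to the Top Exponent

**Proposition 3.1.** *For every $N\ge2$, almost surely,*
$$\lim_{t\to\infty}t^{-1}\log\big(1+|U^N_t-U_t|\big)=2\chi^+.$$
*If $\chi>0$, then almost surely $U^N_t-U_t\to-\infty$ and $|m_j|\ge e^{(\chi-o(1))j}$ along the integers. In that case $\mathbb E|U_t^N-U_t|$ and the conditional bias $\mathbb E|\mathbb E(U^N_t|\mathcal F_t)-U_t|$ are both at least $e^{(2\chi-o(1))t}$.*

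We say that the estimator *blows up* when $\chi>0$.

*Proof.* By (6) and Borel-Cantelli, $\int_0^t\operatorname{tr}(pSp)$ grows at most polynomially. So does $\int_0^t|X-\widehat X|^2$.

Given $\eta>0$, choose $L$ with $\mathbb E_\pi\log\|\Phi_{0,L}\|\le L(\chi+\eta)$. Apply the ergodic theorem to $\log\|\Phi_{iL,(i+1)L}\|$, and note that $\int_{iL}^{(i+1)L}\|A-pS\|=o(i)$. Since $\eta$ is arbitrary,
$$\sup_{s\le u\le t}\|\Phi_{s,u}\|\le e^{(\chi^++o(1))t}.$$
By (4), $\mathbb E(\int_0^t|e|^2\,|\,Z)\le e^{(2\chi^++o(1))t}$. Markov's inequality and Borel-Cantelli, conditionally on $Z$, give the same bound for $\int_0^t|e|^2$.

Now let $\chi>0$. We have $\operatorname{Cov}(e_j|Z)\succeq\Phi_{1,j}\operatorname{Cov}(e_1|Z)\Phi_{1,j}'$ and $\operatorname{Cov}(e_1|Z)\succ0$. So $e_j$ has conditional variance at least $e^{(2\chi-o(1))j}$ in some direction. The bound on the Gaussian density and Borel-Cantelli give $|e_j|\ge e^{(\chi-o(1))j}$. The same holds for $m_j$, because $X$ is bounded in $\mathbb L_2$. Next,
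$$e_j=e^{jA}e_0+\int_0^je^{(j-s)A}dM^e_s-\int_0^je^{(j-s)A}p_sSe_s\,ds.\tag{7}$$
The first two terms grow at most polynomially, by (6). The third is at most $\mathsf C(\int_0^j\operatorname{tr}pSp)^{1/2}(\int_0^j|He|^2)^{1/2}$. Hence $\int_0^t|He|^2\ge e^{(2\chi-o(1))t}$.

In all cases $t^{-1}\log(1+\langle\mathcal M\rangle_t)\to2\chi^+$. Either $\mathcal M$ converges or $\mathcal M_t/\langle\mathcal M\rangle_t\to0$, so (1) gives the almost sure claims.

Finally, $e^{U^N-U}$ is a positive local martingale, so $\mathbb E(U^N_t-U_t)^+\le1$. Both expectations in the statement are therefore at least $\mathbb E(U_t-U^N_t)^+-1$. ∎

### 3.2 Main Results

**Theorem 3.1.** *Fix $A,C,R_2$ and $N\ge2$. For both filters,*
$$\sup_{R_1\succ0}\chi^+=\mu_S(A)^+\in[0,\infty].$$
*The supremum is approached along a sequence of matrices $R_1$ that does not depend on $N$ or on the filter. In particular, the estimator blows up for some $R_1$ if and only if $SA+A'S$ has a positive eigenvalue.*

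**Corollary 3.1.** *Suppose that $S$ is not a multiple of the identity. There is an $A$ with $\mu(A)=-1$ such that, for every $N_0$, some $R_1\succ0$ makes both estimators blow up for all $2\le N\le N_0$.*

*Proof.* Let $u_1,u_2$ be orthonormal eigenvectors of $S$ with eigenvalues $s_1>s_2$. Take $A=-Id+\omega(u_1u_2'-u_2u_1')$. For $u=u_1+u_2$ we have $\langle u,SAu\rangle=\omega(s_1-s_2)-s_1-s_2$, which is positive for large $\omega$. Now apply Theorem 3.1. ∎

Next we fix the signal and improve the sensor. Let $\Pi$ be the projection onto $\ker C$ along the range of $R_1C'$. The *zero dynamics* of $(A,R_1C',C)$ are given by
$$A_0:=\Pi A|_{\ker C}.$$

**Theorem 3.2.** *Fix $A,C,R_1,\overline R_2$ and $N\ge2$, and suppose that $l=\dim\ker C\ge1$. Let $R_2=\varepsilon^2\overline R_2$. For both filters,*
$$\lim_{\varepsilon\to0}\Lambda_l=\operatorname{tr}A_0 .$$
*Thus, if $\operatorname{tr}A_0>0$, the estimator blows up for all small $\varepsilon$. If $l=1$, then $\chi\to A_0$.*

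After a change of coordinates and a rescaling of $\varepsilon$, a two-dimensional model with a scalar sensor takes the form
$$A=\begin{pmatrix}a_{11}&b\\a_{21}&a\end{pmatrix},\qquad R_1=Id,\qquad C=(1\ \ 0),\qquad R_2=\varepsilon^2,\tag{8}$$
with $A_0=a$. If $a>0$, the stability of $A$ forces $b\ne0$.

**Theorem 3.3.** *Consider (8) with $a>0$. Let $\varepsilon\to0$ and $N\varepsilon\to\rho\in(0,\infty)$, and put $\kappa=h/\rho$. Then*
$$\chi\longrightarrow\tfrac12\Big(\kappa-\sqrt{(\kappa-2a)^2+4b^2}\Big).$$
*The limit is positive for $\rho<\rho_*$ and negative for $\rho>\rho_*$, where*
$$\rho_*=\frac{a}{a^2+b^2}\ \ \text{(vanilla)},\qquad\rho_*=\frac{a}{2(a^2+b^2)}\ \ \text{(deterministic)}.$$

For $\rho>\rho_*$ this gives subexponential growth of the error. We do not claim the rates of [6] in that regime.

**Example 3.1.** Take
$$A=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad R_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad C=(1\ \ 0),\qquad R_2=\varepsilon^2 .$$
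The model is observable and controllable, and $\mu(A)=-1/2$. In the coordinates $(x_1,x_2+2x_1)$ it is (8) with $a=b=1$. For each fixed $N$, the growth rate of $U_t-U_t^N$ tends to $2$ as $\varepsilon\to0$. The transition is at $N\sim1/(2\varepsilon)$ for the vanilla filter and at $N\sim1/(4\varepsilon)$ for the deterministic filter.

## 4 Fixed Ensemble Size

From now on $\varepsilon$ is small, and constants do not depend on it.

### 4.1 The Fast Time Scale

Split $\mathbb R^d=\mathbb R^k\times\mathbb R^l$ with $k,l\ge1$. We use two families of models.

* **(I)** $S=\varepsilon^{-2}\operatorname{diag}(Id,0)$ and $R_1=\overline R=\operatorname{diag}(R_{11},Id)$. Put $z_\tau=\varepsilon^{-1/2}Z_{\varepsilon\tau}$, $\mathcal A=\varepsilon A$, $\delta=0$ and $G=A_{12}$.
* **(II)** $S=Id$ and $R_1=\operatorname{diag}(\varepsilon^{-2}Id,Id)$. Put $z_\tau=(\varepsilon R_1)^{-1/2}Z_{\varepsilon\tau}$, $\mathcal A=\begin{pmatrix}\varepsilon A_{11}&\varepsilon^2A_{12}\\A_{21}&\varepsilon A_{22}\end{pmatrix}$, $\overline R=Id$, $\delta=\varepsilon$ and $G=0$.

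Write $x$ for the first $k$ rows of $z$ and $y$ for the last $l$. Put $\mathcal C=\operatorname{diag}(Id,\delta\,Id)$ and $\zeta=\mathcal Cz$. In both cases (2) becomes, in law,
$$dz=(\mathcal Az-h\,z\zeta'\zeta)\,d\tau+n^{-1/2}\big(\overline R^{1/2}dB-\nu\,z\zeta'dD\big).\tag{9}$$
This equation is also defined, and elliptic, at $\varepsilon=0$. The matrix $\varepsilon(A-pS)$ is conjugate, by a constant matrix, to
$$F=\begin{pmatrix}\varepsilon A_{11}-xx'&\mathcal A_{12}-\delta^2xy'\\\mathcal A_{21}-yx'&\varepsilon A_{22}-\delta^2yy'\end{pmatrix},\qquad\|F_{12}-\varepsilon G\|\le\mathsf C\varepsilon^2(1+\|F_{21}\|).\tag{10}$$

Set $\lambda=\lceil\log^2\varepsilon\rceil$ and $T=\lambda^3$. Let $\Psi_{\sigma,\tau}$ be the propagator of $F_{11}$. For $0\le\tau-\sigma\le T$ we have $\|\Psi_{\sigma,\tau}\|\le e^{\mathsf C\varepsilon(\tau-\sigma)}\le2$.

A *frame* is a $d\times l$ solution of $\dot\Theta=F\Theta$ of rank $l$, with blocks $\Theta_1,\Theta_2$. Its *slope* is $\|\Theta_1\Theta_2^{-1}\|$, taken to be infinite if $\Theta_2$ is singular. The frame is *locked* when its slope is at most $\varepsilon\lambda^2$.

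The difficulty is that the growth we seek has order $\varepsilon$. A rare fluctuation can turn the frame into directions that contract at a rate of order one. We must therefore show that the frame is unlocked for a fraction $o(\varepsilon)$ of the time.

### 4.2 A Formula for the Exponents

For $\lambda\le u\le T$, call $[0,u]$ *regular* if
$$I:=\int_0^u\|F_{21}\|\le\varepsilon^{-3/5},\qquad I_\delta:=\int_0^u\delta^2|y|^2\le\varepsilon^{4/5},\qquad\|\Psi_{u-\lambda,u}\|\le\varepsilon^2 .$$
Define also
$$J=\int_0^u\|F_{21}(\tau)\|\,\|\Psi_{0,\tau}\|\,d\tau,\qquad K=\int_0^u\!\!\int_0^\tau\operatorname{tr}\big(F_{21}(\tau)\Psi_{\sigma,\tau}G\big)\,d\sigma\,d\tau .$$
The same notions apply to other intervals by a time shift.

**Lemma 4.1.** *Let $[0,u]$ be regular, and let the initial slope $s_0$ satisfy $s_0\le1$ and $s_0J\le1/4$. Then the frame is locked at time $u$, and*
$$\Big|\log\Big|\frac{\det\Theta_2(u)}{\det\Theta_2(0)}\Big|-\varepsilon u\operatorname{tr}A_{22}-\varepsilon K\Big|\le\mathsf C\big(s_0J+I_\delta+\varepsilon^2T^2(1+I)^2\big).\tag{11}$$

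*Proof.* Normalize $\Theta_2(0)=Id$. Then
$$\Theta_1(\tau)=\Psi_{0,\tau}\Theta_1(0)+\int_0^\tau\Psi_{\sigma,\tau}F_{12}\Theta_2\,d\sigma,\qquad\Theta_2(\tau)=Id+\int_0^\tau(F_{21}\Theta_1+F_{22}\Theta_2)\,d\sigma .$$
By (10), $\int_0^u\|F_{12}\|\le\mathsf C\varepsilon T$. As long as $\|\Theta_2\|\le2$, substituting the first identity into the second gives
$$\|\Theta_2-Id\|\le\beta:=s_0J+2I_\delta+\mathsf C\varepsilon T(1+I)\le1/2 .$$
By continuity, this bound holds on all of $[0,u]$.

For $\sigma\le u-\lambda$ we have $\|\Psi_{\sigma,u}\|\le2\varepsilon^2$, while $\int_{u-\lambda}^u\|F_{12}\|\le\mathsf C\varepsilon\lambda$. Hence $\|\Theta_1(u)\|\le\mathsf C\varepsilon\lambda$, and the frame is locked.

Consider the substituted formula for $\Theta_2(u)-Id$. The term containing $\Theta_1(0)$ is at most $s_0J$. Replacing $\Theta_2$ by $Id$ in the other terms costs $\mathsf C\beta^2$. Replacing $F_{12}$ by $\varepsilon G$ and $F_{22}$ by $\varepsilon A_{22}$ costs $\mathsf C\varepsilon^2I(T+I)+I_\delta$. Since $|\log\det\Theta_2-\operatorname{tr}(\Theta_2-Id)|\le\mathsf C\beta^2$, we obtain (11). ∎

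From now on $\mathbb P,\mathbb E$ refer to the stationary solution of (9), with marginal $\pi$, and $\mathbb P_z,\mathbb E_z$ to the solution started at $z$. In the following conditions $N$ may depend on $\varepsilon$.

* **(A1)** $\mathbb E\|F_{21}\|^2\le\mathsf C$, $\ \delta^2\mathbb E|y|^2\le\mathsf C\varepsilon^2$, and $\mathbb E\|\Psi_{0,\tau}\|^2\le\mathsf C(e^{-\mathsf c\tau}+\varepsilon^6)$ for $\tau\le T$.
* **(A2)** $\mathbb E\big[1_{\mathcal B}\int_0^T|x|^2\big]=o(\varepsilon)$, uniformly over events with $\mathbb P(\mathcal B)\le\varepsilon^{21/20}$.
* **(A3)** There is a set $\mathcal G$ with $\pi(\mathcal G^c)\le\mathsf C\varepsilon^2$ such that, for all $z\in\mathcal G$ and all initial frames, $\mathbb P_z(\text{locked at }T)\ge\mathsf c$.
* **(A4)** For each $s\ge0$, $c_\varepsilon(s):=\mathbb E\operatorname{tr}(F_{21}(s)\Psi_{0,s}G)$ has a limit $c_0(s)$ as $\varepsilon\to0$.

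**Proposition 4.1.** *Under (A1)–(A4), $\ \Lambda_l\to\operatorname{tr}A_{22}+\int_0^\infty c_0(s)\,ds$ as $\varepsilon\to0$.*

*Proof.* Take $u=T$. By (A1) and Cauchy-Schwarz,
$$\mathbb EI^2\le\mathsf CT^2,\qquad\mathbb EI_\delta\le\mathsf C\varepsilon^2T,\qquad\mathbb EJ\le\mathsf C,\qquad\mathbb EK^2\le\mathsf CT^4.\tag{12}$$
By Markov's inequality, each block $[iT,(i+1)T]$ is irregular with probability at most $\varepsilon^{11/10}$.

A locked frame entering a regular block has $s_0J\le2\varepsilon^{2/5}\lambda^2$, so it leaves the block locked. Let $\alpha_i$ be the probability of being unlocked at time $iT$. By (A3) and the Markov property,
$$\alpha_{i+1}\le(1-\mathsf c)\alpha_i+\mathsf C\varepsilon^{11/10}.$$
Let $\mathcal B_i$ be the event that block $i$ is irregular or is entered unlocked. Then $\mathbb P(\mathcal B_i)\le\varepsilon^{21/20}$ for all large $i$.

Put $\operatorname{vol}\Theta=\det(\Theta_1'\Theta_1+\varepsilon^2\Theta_2'\Theta_2)^{1/2}$. In the variables $(\Theta_1,\varepsilon\Theta_2)$, the off-diagonal blocks of $F$ become $F_{12}/\varepsilon$ and $\varepsilon F_{21}$. Thus
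$$|\partial_\tau\log\operatorname{vol}\Theta|\le\mathsf C\big(1+|x|^2+\varepsilon\|F_{21}\|+\delta^2|y|^2\big).\tag{13}$$
Define $f=\log|\det(\varepsilon\Theta_2)|$ for locked frames and $f=\log\operatorname{vol}\Theta$ otherwise. Then $|f-\log\operatorname{vol}\Theta|\le\mathsf C\log\lambda$. Let $\Delta_i$ be the increment of $f$ over block $i$, and let $K_i$ be the corresponding shift of $K$.

For large $i$, (13), (12), (A1) and (A2) give
$$\mathbb E\big[1_{\mathcal B_i}(|\Delta_i|+\varepsilon T+\varepsilon|K_i|)\big]=o(\varepsilon).$$
Outside $\mathcal B_i$, (11) applies with $s_0\le\varepsilon\lambda^2$. Its right side then has mean at most $\mathsf C(\varepsilon\lambda^2+\varepsilon^2T^4)=o(\varepsilon T)$. Consequently, uniformly over large $i$ and deterministic initial frames,
$$\frac{\mathbb E\Delta_i}{\varepsilon T}=\operatorname{tr}A_{22}+\int_0^T\Big(1-\frac sT\Big)c_\varepsilon(s)\,ds+o(1).\tag{14}$$
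By (A1), $|c_\varepsilon(s)|\le\mathsf C(e^{-\mathsf cs}+\varepsilon^3)$, so the integral tends to $\int_0^\infty c_0$.

The initial frames whose exterior product lies in a given proper subspace of $\wedge^l\mathbb R^d$ form a Lebesgue null set. By Fubini's theorem, some deterministic initial frame therefore satisfies $\tau^{-1}\log\operatorname{vol}\Theta(\tau)\to\varepsilon\Lambda_l$ almost surely. By (13) and stationarity, the convergence also holds in mean. Averaging (14) over $i$ completes the proof. ∎

### 4.3 Collapse of the Slow Spread

We now fix $N\ge2$. The main estimate says that $y$ stays of order one even when $A_{22}$ is unstable. In the original variables, $p_{22}$ is only of order $\varepsilon$.

**Lemma 4.2.** *In cases (I) and (II), there are $\varepsilon_0>0$, $\theta<1$ and a function $\mathcal V(z)=1+|y|^2+\mathsf C_0|x|^2$ such that, for all $z$ and all $\varepsilon\in[0,\varepsilon_0]$,*
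$$\mathbb E_z\mathcal V(z_2)\le\theta\,\mathcal V(z)+\mathsf C,\qquad\mathbb E_z\|\Psi_{0,2}\|^2\le\theta .$$

*Proof. Step 1: moment bounds.* We use the duality between filtering and control. Let $\varphi$ be deterministic and let $\dot\psi=-\mathcal A'\psi+\mathcal C'\varphi$. By (3), the drift of $|z'\psi|^2$ is
$$2\langle\varphi,\mathcal Czz'\psi\rangle-|\mathcal Czz'\psi|^2+\langle\psi,\overline R\psi\rangle\le|\varphi|^2+\mathsf C|\psi|^2 .$$
By localization,
$$\mathbb E_z|z_\tau'\psi_\tau|^2\le|z'\psi_0|^2+\int_0^\tau\big(|\varphi|^2+\mathsf C|\psi|^2\big).\tag{15}$$
Take $\varphi=0$ and note that $\|\mathcal A\|\le\mathsf C$ and $\|\mathcal A_{12}\|\le\mathsf C\varepsilon$. For $\tau\le2$ this gives
$$\mathbb E_z|z_\tau|^2\le\mathsf C(1+|z|^2),\qquad\mathbb E_z|x_\tau|^2\le\mathsf C(1+|x|^2+\varepsilon^2|y|^2).\tag{16}$$

The entries of $e^{\tau\mathcal A}$ solve the scalar differential equation of order $d$ given by the characteristic polynomial of $\mathcal A$. Its fundamental solutions depend continuously on $\varepsilon\in[0,1]$, and their Gram matrix in $L^2[0,1]$ is invertible. Represent the functionals $f\mapsto f(1)$ and $f\mapsto\dot f(1)$ on the solution space. This gives scalar functions $g_0,g_1$, bounded uniformly in $\varepsilon$, such that
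$$\mathcal A^ie^{\mathcal A}=\int_0^1g_i(\tau)e^{\tau\mathcal A}d\tau,\qquad i=0,1 .$$
For a vector $u$, the choice $\psi_0=0$, $\varphi=g_iu$ yields $\psi_1=(\mathcal A')^i\mathcal C'u$. By (15) and the Markov property,
$$\sup_z\ \sup_{\tau\ge1}\ \mathbb E_z\big(|\zeta_\tau|^2+|\mathcal C\mathcal Az_\tau|^2\big)\le\mathsf C .\tag{17}$$

*Step 2: non-degeneracy of $x$.* The drift of $|\zeta|^2$ is at most $|\zeta|^2+|\mathcal{CA}z|^2+\mathsf C$. By (17) and optional stopping, $\sup_{[1,2]}|\zeta|$ is bounded in probability, uniformly in $(z,\varepsilon)$. By (9) and (17), the same holds for the $L^2[1,2]$ norm of the drift of $x$ and for the supremum on $[1,2]$ of its diffusion coefficient.

It follows that the laws of $x|_{[1,2]}$ are tight. It also follows that, along refining partitions of $[1,2]$, the sums $\sum\Delta x\,\Delta x'$ and $\sum\Delta x'\Delta x$ converge in probability to the corresponding brackets, uniformly in $(z,\varepsilon)$. Both brackets dominate $2\mathsf c\,Id$, because of the noise $B$. Hence there is a compact set of paths $\mathcal X$, with $\mathbb P_z(x|_{[1,2]}\in\mathcal X)\ge1/2$ for all $(z,\varepsilon)$, on which both sums dominate $\mathsf c\,Id$ for one fixed partition.

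For a path in $\mathcal X$, no nonzero vector is annihilated by all the $x_\tau$, or by all the $x_\tau'$. The first fact gives $\int_1^2x'x\succ0$. The second shows that the propagator of $-xx'$ on $[1,2]$ is a strict contraction, since a solution of constant norm would be constant and annihilated by all the $x_\tau'$. By compactness there is $\gamma>0$ such that, for small $\varepsilon$,
$$\int_1^2x'x\,d\tau\succeq\gamma\,Id,\qquad\|\Psi_{1,2}\|\le1-\gamma\qquad\text{on }\mathcal X .\tag{18}$$
Together with $\|\Psi_{\sigma,\tau}\|\le e^{\mathsf C\varepsilon(\tau-\sigma)}$, this proves the second assertion.

*Step 3: contraction of $y$.* We claim that, for some $\eta>0$,
$$\varepsilon\le\eta,\quad1+|x|^2\le\eta|y|^2\quad\Longrightarrow\quad\mathbb E_z|y_2|^2\le(1-\eta)|y|^2 .$$
Suppose not, and put $\hat y_\tau=y_\tau/|y_0|$. Along some sequence we then have $\varepsilon\to0$, $(1+|x_0|^2)/|y_0|^2\to0$ and $\liminf\mathbb E_z|\hat y_2|^2\ge1$. By (9),
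$$d\hat y=\Big(\frac{\mathcal A_{21}x}{|y_0|}+\varepsilon A_{22}\hat y\Big)d\tau-h\,\hat y\zeta'\zeta\,d\tau+n^{-1/2}\Big(\frac{dB_2}{|y_0|}-\nu\,\hat y\zeta'dD\Big).\tag{19}$$
By (16), the first drift term tends to zero in $\mathbb L_2$, uniformly on $[0,2]$. Itô's formula gives
$$\mathbb E_z|\hat y_2|^2+\mathbb E_z\int_0^2|\hat y\zeta'|^2\le1+o(1),$$
and hence $\mathbb E_z\int_0^2|\hat y\zeta'|^2\to0$.

The bracket rate of $|\hat y|^2$ is at most $\mathsf C|\hat y|^2(|y_0|^{-2}+|\hat y\zeta'|^2)$. Stopping when $|\hat y|=2$ shows that $|\hat y|\to1$ in probability, uniformly on $[0,2]$. Since $\sup_{[1,2]}|\zeta|$ is bounded in probability, (19) also gives $\sup_{[1,2]}|\hat y_\tau-\hat y_1|\to0$ in probability. By (18), $\int_1^2|\hat yx'|^2\ge\gamma/2$ with probability at least $1/2-o(1)$. This is a contradiction, because $|\hat yx'|\le|\hat y\zeta'|$.

The claim and (16) give $\mathbb E_z|y_2|^2\le(1-\eta)|y|^2+\mathsf C(1+|x|^2)$ for all $z$. By (17), $\mathbb E_z|x_2|^2\le\mathsf C$. The first assertion follows by taking $\mathsf C_0$ large. ∎

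**Proposition 4.2.** *For fixed $N\ge2$, in cases (I) and (II), $\Lambda_l\to\operatorname{tr}A_{22}$ as $\varepsilon\to0$.*

*Proof.* We verify (A1)–(A4) with $c_0=0$.

*(A1).* Lemma 4.2 gives $\pi(\mathcal V)\le\mathsf C$. The drift of $|y|^2$ is at most $\mathsf C\mathcal V-|yx'|^2$. With Lemma 4.2 and (16), we get, for all $\sigma,\tau\ge0$,
$$\mathbb E\mathcal V(z_\tau)\le\mathsf C,\qquad\mathbb E\int_\tau^{\tau+1}\|F_{21}\|^2\le\mathsf C,\qquad\mathbb E\|\Psi_{\sigma,\sigma+\tau}\|^2\le\mathsf Ce^{-\mathsf c\tau}.\tag{20}$$
This proves (A1). The bounds (20) also hold under $\mathbb P_z$, uniformly over $|z|\le1$.

*(A2).* Put $\Gamma=|x\zeta'|^2/(1+|x|^2)$, so that $\Gamma\ge(|x|^2-1)/k$. Itô's formula for $\log(1+|x|^2)$ gives
$$\int_0^T\Gamma\le\log(1+|x_0|^2)+\mathsf C\int_0^T(1+\varepsilon|z|)+M_T,$$
where $M$ is a local martingale with $\partial_\tau\langle M\rangle\le\mathsf C_1(1+\Gamma)$. By the exponential martingale inequality, $M^*=\sup_\tau\big(M_\tau-\langle M\rangle_\tau/(2\mathsf C_1)\big)$ satisfies $\mathbb P(M^*>s)\le e^{-s/\mathsf C_1}$. Absorbing half of $\int\Gamma$ on the left, we find
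$$\int_0^T|x|^2\le\mathsf C\Big(T+\varepsilon^2\int_0^T|z|^2+\log(1+|x_0|^2)+M^*\Big).$$
The last two terms have uniformly exponential tails. Thus
$$\mathbb E\Big[1_{\mathcal B}\int_0^T|x|^2\Big]\le\mathsf C\big(T\,\mathbb P(\mathcal B)+\varepsilon^2T+e^{-\mathsf cT}\big)=o(\varepsilon).$$

*(A3).* Let $\mathcal G=\{\mathcal V\le\varepsilon^{-2}\}$. We split $[0,T]$ at the times $\lambda$ and $\lambda+1$.

For $z\in\mathcal G$, Lemma 4.2 gives $\mathbb E_z\mathcal V(z_\lambda)\le\mathsf C$. So $z_\lambda$ lies in a fixed compact set $\mathcal K$ with probability at least $1/2$.

Starting from $|z|\le1$, (20) shows that an interval of length $T-\lambda-1$ is regular with probability $1-o(1)$, and that $\mathbb E_zJ\le\mathsf C$. By Lemma 4.1, there is a constant $\eta>0$ such that a frame of slope less than $\eta$ ends that interval locked with probability at least $1/2$.

It remains to connect these two steps by showing that
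$$\mathbb P_z\big(|z_1|<1,\ \text{the slope at time }1\text{ is less than }\eta\big)\ge\mathsf c\tag{21}$$
for all $z\in\mathcal K$, all initial frames and all small $\varepsilon$. The slope depends only on the column span, so we may restrict to the compact set of orthonormal initial frames. The event is open, and the solution is continuous in probability in $(\varepsilon,z,\Theta(0))$. The probability is therefore lower semicontinuous, and it suffices to show that it is positive at $\varepsilon=0$. There
$$\dot\Theta_1=-xx'\Theta_1,\qquad\dot\Theta_2=(\mathcal A_{21}-yx')\Theta_1 .$$

By ellipticity and the support theorem [17], every uniform neighborhood of a continuous path issued from $z$ has positive probability. Also, $\Theta(1)$ is continuous under bounded almost everywhere convergence of paths. It is thus enough to find one bounded piecewise continuous path, with arbitrary endpoints, whose final slope is less than $\eta$.

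Since $\Theta_1(0)$ is injective on $\ker\Theta_2(0)$, there is a matrix $L_0$ for which $\Theta_2(0)+L_0\Theta_1(0)$ is invertible. Cut $[0,1]$ into $k$ equal pieces. On the $i$th piece, let $xx'$ be $k\omega$ times the projection onto the $i$th coordinate. Then $\Psi_{0,1}=e^{-\omega}Id$. For $y_\tau=L\Psi_{0,\tau}'x_\tau$ we have
$$\int_0^1y_\tau x_\tau'\Psi_{0,\tau}\,d\tau=\tfrac12(1-e^{-2\omega})L .$$
So $L$ can be chosen to make $\Theta_2(1)=\Theta_2(0)+L_0\Theta_1(0)$, while $\Theta_1(1)=e^{-\omega}\Theta_1(0)$. Taking $\omega$ large proves (21).

*(A4).* In case (II), $G=0$. In case (I), equation (9) at $\varepsilon=0$ has a unique invariant law $\pi_0$, by Lemma 4.2 and ellipticity. That equation is invariant in law under $y\mapsto-y$, and hence so is its stationary solution.

The invariant laws for $\varepsilon>0$ are tight. By continuity in $(\varepsilon,z)$, their limit points are invariant at $\varepsilon=0$, so they converge to $\pi_0$. The variable $\operatorname{tr}(F_{21}(s)\Psi_{0,s}G)$ is bounded in $\mathbb L_2$, and its limit $-\operatorname{tr}(y_sx_s'\Psi_{0,s}G)$ is odd in $y$. Therefore $c_0=0$. ∎

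### 4.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* The range of $R_1C'$ and $\ker C$ are orthogonal complements for the inner product defined by $R_1^{-1}$. In a basis adapted to them, $R_1$ is block diagonal and only the first diagonal block of $S$ is nonzero. A change of basis within each subspace gives case (I), with $A_{22}$ representing $A_0$. Now apply Proposition 4.2. ∎

*Proof of Theorem 3.1.* Suppose that $\mu_S(A)<\infty$. Along $\dot u=(A-pS)u$,
$$\partial_t\langle u,Su\rangle\le2\mu_S(A)\langle u,Su\rangle-2\langle Su,pSu\rangle .$$
Thus $\|H\Phi_{0,t}\|\le\mathsf Ce^{\mu_S(A)t}$. Variation of constants as in (7), together with (6), gives $\chi\le\mu_S(A)^+$. For the lower bound we distinguish two cases.

*The subspace $\ker C$ is not $A$-invariant.* Choose coordinates in which $\ker C=\{0\}\times\mathbb R^l$, so that $A_{12}\neq0$. For an $l\times k$ matrix $L$, choose $R_1$ so that $\{(u,-Lu):u\in\mathbb R^k\}$ is orthogonal to $\ker C$ for $R_1^{-1}$. Then $A_0=A_{22}+LA_{12}$. With $L=\omega A_{12}'$, its trace is arbitrarily large.

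The substitution $Z\mapsto Z/\varepsilon$ shows that the noise pairs $(R_1,\varepsilon^2R_2)$ and $(\varepsilon^{-2}R_1,R_2)$ have the same exponents. Theorem 3.2 then gives $\sup\chi=\infty$, and the upper bound forces $\mu_S(A)=\infty$. A diagonal choice of $(\omega,\varepsilon)$ gives one sequence for all $N$ and both filters.

*The subspace $\ker C$ is $A$-invariant.* Write $S=H_0'H_0$ with $H_0$ of full row rank. Then $H_0A=\overline AH_0$ for a stable matrix $\overline A$, and $\mu(\overline A)=\mu_S(A)$. The process $H_0Z$ solves (2) with drift $\overline A$, sensor matrix $Id$ and noise covariance $H_0R_1H_0'$. The latter can be any positive definite matrix. The propagator $\overline\Phi$ of this model satisfies $\overline\Phi H_0=H_0\Phi$, so its top exponent is at most $\chi$.

We may therefore assume that $S=Id$ and $\mu(A)>0$. Stability then forces $d\ge2$. Rotate the coordinates so that the last basis vector is a top eigenvector of $A+A'$. Case (II) with $l=1$ has $A_{22}=\mu(A)$, and Proposition 4.2 gives $\chi\to\mu(A)$. ∎

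**Remark 4.1.** The reduction by $H_0$ changes neither $U$ nor $U^N$. The bounds of [6] that assume $S=\mu(S)Id$ and $\mu(A)<0$ therefore hold whenever $\mu_S(A)<0$. By Theorem 3.1, they fail at any given $N$, for some $R_1$, whenever $\mu_S(A)>0$.

**Remark 4.2.** For the deterministic filter and every $N\ge2$, [6, Proposition 3.2] bounds the error up to a horizon $t(N)$. It assumes that $S\succ0$ and $\mu(A-P_\infty S)<0$, where $P_\infty$ is the stabilizing solution of the algebraic Riccati equation. That horizon cannot in general be taken infinite.

Indeed, consider case (II) with $d=2$ and $A_{22}>0$, which blows up for small $\varepsilon$. The matrix $E=P_\infty-A$ has positive trace and determinant, and the Riccati equation reads $EE'=R_1+AA'$. So $\det E\ge1/\varepsilon$, while the skew part of $E$ does not depend on $\varepsilon$. For small $\varepsilon$ the symmetric part of $E$ is thus positive definite, which is the assumption above.

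## 5 The Critical Ensemble Size

We now prove Theorem 3.3. This is case (I) with $k=l=1$, $\overline R=Id$ and $G=b$, but with $n\asymp1/\varepsilon$. By continuity of the claimed limit in $\kappa$, we may redefine $\kappa=h/(n\varepsilon)$.

Put $q=xx'$, $w=yx'$ and $v=\varepsilon yy'=p_{22}$, so that $w^2\le qv/\varepsilon$. By (3), in the time $\tau$,
$$\begin{array}{c|c|c}&\text{drift}&\text{bracket rate}\\\hline q&1-q^2+2\varepsilon(a_{11}q+bw)&\frac4n\,q(1+\nu q^2)\\[2pt]w&bv-qw+\varepsilon\big(a_{21}q+(a_{11}+a)w\big)&\frac1n\big(\varepsilon^{-1}v(1+\nu q^2)+q+3\nu qw^2\big)\\[2pt]v&\varepsilon\big(1+2av-w^2+2\varepsilon a_{21}w\big)&\frac{4\varepsilon}n\,v(1+\nu w^2)\end{array}$$

In this section $\mathcal O(\varepsilon^\alpha)$ denotes a random variable whose stationary $\mathbb L_j$ norm is at most $\mathsf C_j\varepsilon^\alpha$, for every $j$ and all $\varepsilon\le\varepsilon_j$.

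### 5.1 The Stationary Covariance

Let $v_*$ be the positive root of
$$g(v)=1+(2a-\kappa)v-b^2v^2=-(v-v_*)(b^2v+1/v_*).$$
The term $-\kappa v$ is the loss of spread caused by sampling.

**Lemma 5.1.** *We have $q=1+\mathcal O(\sqrt\varepsilon)$, $w=\mathcal O(1)$ and $v=v_*+\mathcal O(\sqrt\varepsilon)$.*

*Proof.* The second bound in (5) does not involve $S$, and $n\to\infty$. Hence $p=\mathcal O(1)$, and in particular $v=\mathcal O(1)$. It also follows that the drift of any fixed polynomial in $(q,w,v)$ has stationary mean zero once $\varepsilon$ is small.

Apply this to $\tilde q^{2j}$, where $\tilde q=q-1$. Since $|\varepsilon w|\le\sqrt{\varepsilon qv}$,
$$\mathbb E[(1+q)\tilde q^{2j}]\le\mathsf C\,\mathbb E\big[|\tilde q|^{2j-1}\sqrt{\varepsilon qv}\big]+\mathsf C\varepsilon\,\mathbb E\big[(1+q)(\tilde q^{2j}+\tilde q^{2j-2})\big].$$
Use Young's inequality and $1+q\le3+\tilde q^2$, and absorb terms on the left. This gives $\mathbb E\tilde q^{2j}\le\mathsf C\varepsilon\,\mathbb E[(1+v)\tilde q^{2j-2}]$. Hölder's inequality yields the first claim.

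For $w^{2j}$ we obtain
$$\mathbb E[qw^{2j}]\le\mathbb E\big[\mathcal O(1)(|w|^{2j-1}+w^{2j-2})\big]+\mathsf C\varepsilon\,\mathbb E[(1+q)w^{2j}].$$
Moreover,
$$\mathbb E[(1+q)w^{2j}]\le3\,\mathbb E[qw^{2j}]+\mathbb E\big[(v/\varepsilon)^j1_{\{q<1/2\}}\big].$$
The last term tends to zero, since $\mathbb P(q<1/2)$ decays faster than any power of $\varepsilon$. By Hölder's inequality, $w=\mathcal O(1)$.

Now $\tilde w=w-bv$ has drift $-\tilde w+\mathcal O(\sqrt\varepsilon)$ and bracket rate $2\kappa v+\mathcal O(\sqrt\varepsilon)$. The process $v$ has drift $\mathcal O(\varepsilon)$ and bracket rate $\mathcal O(\varepsilon^2)$. Define
$$\tilde v=v-v_*-\varepsilon\big(\tfrac12\tilde w^2+2bv\tilde w\big).$$
Its bracket rate is $\mathcal O(\varepsilon^2)$. Since $w^2=\tilde w^2+2bv\tilde w+b^2v^2$, its drift is
$$\varepsilon\big(g(v)+\mathcal O(\sqrt\varepsilon)\big)=\varepsilon\big(-(b^2v+1/v_*)\tilde v+\mathcal O(\sqrt\varepsilon)\big).$$
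Stationarity applied to $\tilde v^{2j}$ gives
$$\mathbb E\tilde v^{2j}\le\mathbb E\big[\mathcal O(\sqrt\varepsilon)|\tilde v|^{2j-1}+\mathcal O(\varepsilon)\tilde v^{2j-2}\big].$$
Hence $\tilde v=\mathcal O(\sqrt\varepsilon)$, which proves the last claim. ∎

### 5.2 Proof of Theorem 3.3

Write the martingale part of $w$ as $\int\varsigma\,d\beta$, with $\varsigma\ge0$ and $\beta$ a Brownian motion. Define the Ornstein-Uhlenbeck process
$$dw^0=(bv_*-w^0)\,d\tau+\sqrt{2\kappa v_*}\,d\beta,\qquad w^0_0=w_0 .$$
By Lemma 5.1, $\varsigma=\sqrt{2\kappa v_*}+\mathcal O(\sqrt\varepsilon)$ and the drift of $w$ is $bv_*-w+\mathcal O(\sqrt\varepsilon)$. Variation of constants and the Burkholder-Davis-Gundy inequality give $w_\tau-w_\tau^0=\mathcal O(\sqrt\varepsilon)$, uniformly in $\tau$. The event
$$\mathcal E=\Big\{\int_0^T\big(|q-1|+|w-w^0|\big)\le\varepsilon^{9/20},\quad|w_0|+\int_0^T|w|\le\varepsilon^{-1/20}\Big\}$$
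therefore has probability at least $1-\varepsilon^6$. On $\mathcal E$,
$$\big|e^{\tau-\sigma}\Psi_{\sigma,\tau}-1\big|\le\mathsf C\varepsilon^{9/20},\qquad0\le\sigma\le\tau\le T.\tag{22}$$

Since $\delta=0$ and $F_{21}=\varepsilon a_{21}-w=\mathcal O(1)$, condition (A1) follows. Condition (A2) follows from $q=\mathcal O(1)$ and Hölder's inequality with a large exponent. The drift of $w$ has mean zero, so $\mathbb Ew=bv_*+o(1)$. With (22), this gives (A4):
$$c_\varepsilon(s)=-b^2v_*e^{-s}+o(1).$$

For (A3), take $\mathcal G=\{z:\mathbb P_z(\mathcal E)\ge3/4\}$. Then $\pi(\mathcal G^c)\le4\varepsilon^6$, and $|w_0|\le\varepsilon^{-1/20}$ on $\mathcal G$. Fix $z\in\mathcal G$ and a unit vector $\Theta(0)$.

On $\mathcal E$, the triangular system obtained by deleting $F_{12}$ and $F_{22}$ has propagators bounded by $\mathsf C\varepsilon^{-1/20}$ on $[0,\lambda]$. The deleted entries are $\varepsilon b$ and $\varepsilon a$, so restoring them changes the solution by at most $\mathsf C\lambda\varepsilon^{9/10}$. Solving the triangular system and using (22), we find on $\mathcal E$ that
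$$|\Theta_1(\lambda)|+\big|\Theta_2(\lambda)-\Theta_2(0)+\vartheta\,\Theta_1(0)\big|\le\varepsilon^{1/3},\qquad\vartheta:=\int_0^\lambda w^0_\tau e^{-\tau}d\tau .$$

Under $\mathbb P_z$, the variable $\vartheta$ is Gaussian. Its variance lies in $[\mathsf c,\mathsf C]$ and its mean is at most $\mathsf C\varepsilon^{-1/20}$ in absolute value. We claim that, uniformly in $z\in\mathcal G$ and $\Theta(0)$,
$$\mathbb P_z\big(|\Theta_2(0)-\vartheta\,\Theta_1(0)|\le\varepsilon^{1/5}\big)\to0 .$$
If $|\Theta_1(0)|\ge\varepsilon^{1/10}$, this follows from the bound on the Gaussian density. Otherwise $|\Theta_2(0)|\ge1/2$ and $\mathbb E_z|\vartheta\,\Theta_1(0)|\le\mathsf C\varepsilon^{1/20}$.

Thus, with $\mathbb P_z$-probability at least $3/4-o(1)$, the event $\mathcal E$ holds and the slope at time $\lambda$ is at most $2\varepsilon^{2/15}$. On $\mathcal E$, the interval $[\lambda,T]$ is regular and has $J\le\mathsf C\varepsilon^{-1/20}$. By Lemma 4.1 the frame is then locked at time $T$, which proves (A3).

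Proposition 4.1 now gives
$$\chi=a-b^2v_*+o(1)=\tfrac12\Big(\kappa-\sqrt{(\kappa-2a)^2+4b^2}\Big)+o(1).$$
The leading term has the sign of $a\kappa-(a^2+b^2)$. Since $\kappa\to h/\rho$, the sign changes at $\rho_*=ha/(a^2+b^2)$. ∎
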